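\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{Rigidity of Markovian Fitting\\ and Bridge Matching for General Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iterative Markovian Fitting (IMF) solves entropic optimal transport for the quadratic cost by repeatedly joining pairs of samples with Brownian bridges and regressing a drift. The same loop can be run with non-Markov bridges, in the hope of finding other solvers and reaching other costs. We prove that this fails for translation-equivariant It\^o bridges. Such a loop can fix all entropic optimal plans of a cost $c(y-x)$ only if $c$ is quadratic. If its diffusion coefficient is also deterministic, scalar and positive, then it coincides with IMF on couplings with a density. We then let the drift depend on a random label attached to each pair, and characterize the possible noise levels through Gaussian mixture representations of $e^{-c/\eps}$. This leads to a bridge matching algorithm for general costs which preserves both marginals. With exact regression, it converges to the entropic optimal plan for all marginals with finite second moments and every nonnegative, locally bounded, integrable cost. The rate is geometric for bounded supports. For $L$-smooth convex costs in dimension $d\ge2$, half of the pairs can be updated with bridge variance $\eps/(Ld)$. In the worst case, no exact equivariant design improves on this order.
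\end{abstract}

\section{Introduction}

Many transport methods for high-dimensional data repeat one simple loop. They draw pairs from a coupling, join each pair by a random path, regress the velocity of the path on its position, and simulate the resulting dynamics to get a new coupling. With straight paths this is Rectified Flow \citep{liuflow}. With Brownian bridges it is Iterative Markovian Fitting (IMF), the procedure behind Diffusion Schr\"odinger Bridge Matching \citep{shi,peluchetti}. IMF has a known target, namely the entropic optimal transport (EOT) plan for the quadratic cost.

\citet{shi} leave two questions about the reach of this loop. Their Appendix~B points out that Gaussian bridges have three free functions of time, that bridges of Markov measures use only two, and that the method could be run on the larger design space. Their Discussion asks for a Schr\"odinger bridge version of the algorithm of \citet{liu} for general convex costs. The questions are linked, because the bridge is the only place where a cost could enter the loop.

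We answer both questions for translation-equivariant bridges; Table~\ref{tab} gives a summary. Call a family of bridges \emph{exact} for a cost if the EOT plans of that cost are fixed points of the loop. This is a minimal requirement for an unbiased solver.

Our main result is a rigidity theorem (Theorem~\ref{thm:rigid}). We allow arbitrary equivariant It\^o bridges with integrable coefficients, which may be nonlinear, non-Gaussian and path-dependent. Exactness forces the cost to be quadratic. If the diffusion coefficient is a positive deterministic scalar, exactness also forces the loop to be IMF for a Markov reference. Within this class, the larger design space contains no new exact solver.

Next, we give the drift one more input, a random label drawn for each pair. An exact labelled design with a prescribed amount of noise exists if and only if $e^{-c/\eps}$ is a Gaussian mixture with the corresponding covariances (Theorem~\ref{thm:mixture}).

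Last, we turn this into an algorithm which uses only Brownian bridges and least squares. Assuming exact regression, it converges to the EOT plan under moment and integrability conditions, with no convexity assumption (Theorem~\ref{thm:conv}). For continuous costs and bounded supports, it reaches the unregularized optimal cost when $\eps$ decreases slowly (Corollary~\ref{cor:ot}). For smooth convex costs, its noise level is optimal up to constants in the worst case (Theorem~\ref{thm:noise}).

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Input of the drift & Kernels $e^{-c/\eps}$ with an exact design & Exact loops\\
\midrule
$(t,X_t)$ & Gaussians & only IMF, if $\sigma_t>0$ is deterministic\\
$(t,X_t,\theta)$ & Gaussian mixtures & at least one for each mixture\\
\bottomrule
\end{tabular}
\caption{Exact translation-equivariant designs, without and with a label $\theta$.}
\label{tab}
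\end{table}

\paragraph{Notations.}
Time runs over $[0,1]$. We write $\varphi_\tau$ for the density of $\N(0,\tau\Id)$ on $\R^d$, and $P_\tau g=\varphi_\tau*g$. Gaussian laws $\N(m,S)$ may be degenerate. For a path measure $\M$, we write $\M_t$ for its marginal at time $t$ and $\M_{0,1}$ for its endpoint law. Conditional mutual information is denoted $I(\cdot\,;\cdot\,|\,\cdot)$. We set $(A\oplus B)(x,y)=A(x)+B(y)$, and $\mathsf B_R$ is the closed centred ball of radius $R$.

\section{Dynamic Transport by Regression}

\subsection{Entropic Optimal Transport}

Let $\mu,\nu$ be probability measures on $\R^d$, let $\eps>0$, and let $c\ge0$ belong to $L^1(\mu\otimes\nu)$. The EOT problem is to minimize
\[
J_\eps(\pi)=\int c\,\dd\pi+\eps\,\KL(\pi|\mu\otimes\nu)
\]
over couplings $\pi$ of $\mu$ and $\nu$. Its unique minimizer has the form
\begin{equation}\label{eq:eot}
\pi^\star=\exp[(\phi\oplus\psi-c)/\eps]\;\mu\otimes\nu,\qquad \phi\in L^1(\mu),\quad\psi\in L^1(\nu),
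\end{equation}
and a coupling of this form is optimal \citep[Theorem 4.2]{nutz}. It follows that every coupling satisfies
\begin{equation}\label{eq:gap}
J_\eps(\pi)-J_\eps(\pi^\star)=\eps\,\KL(\pi|\pi^\star).
\end{equation}

\subsection{Iterative Markovian Fitting}

Given a coupling $\pi$, draw $(X_0,X_1)\sim\pi$ and join the two points by a Brownian bridge of variance $\sigma^2$. Least-squares regression gives the drift
\begin{equation}\label{eq:imf}
b_t(z)=\E\big[(X_1-X_t)/(1-t)\,\big|\,X_t=z\big].
\end{equation}
The diffusion $\dd\hat X_t=b_t(\hat X_t)\dd t+\sigma\dd B_t$ has the same one-time marginals as $X$. One step of IMF replaces $\pi$ by the law of $(\hat X_0,\hat X_1)$. The EOT plan for $c(x,y)=|y-x|^2/2$ and $\eps=\sigma^2$ is a fixed point, because its mixture of bridges is already Markov.

\section{Exact Bridge Designs}\label{sec:designs}

In this section the cost depends only on the displacement $u=y-x$. We assume that its kernel $k\propto e^{-c/\eps}$ is a positive continuous probability density with finite second moment. In line with \eqref{eq:eot}, a \emph{Schr\"odinger coupling} for $k$ is a probability density of the form $f(x)g(y)k(y-x)$.

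\subsection{Designs and Markovian Projections}

\begin{definition}\label{def:design}
A \emph{design} assigns to each $u\in\R^d$, measurably, the law of a label $\theta$ in a Polish space and of a continuous process
\[
W_t=\int_0^t\beta_s\,\dd s+N_t,\qquad W_0=0,\quad W_1=u .
\]
Here $N$ is a continuous local martingale with bracket $\int_0^ta_s\,\dd s$, the processes $\beta$ and $a$ are progressively measurable, and $\theta$ is measurable at time $0$. The design is \emph{unlabelled} if $\theta$ is constant.
\end{definition}

Given a coupling $\pi$, we draw $(X_0,X_1)\sim\pi$ and set $U=X_1-X_0$. We then draw $(\theta,W)$ from the design at $U$ and put $X_t=X_0+W_t$. Translation equivariance is built in, since the design sees the pair only through $U$. We call $\pi$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\E\int_0^1(|\beta_t|+\tr a_t)\,\dd t<\infty .
\end{equation}
We write $\Pb_k$ and $\E_k$ when $U\sim k$. Throughout this section, \eqref{eq:adm} is assumed to hold under $\E_k$.

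\begin{definition}\label{def:proj}
A \emph{Markovian projection} of an admissible $\pi$ is a weak solution $(\theta,\hat X)$ of
\[
\dd\hat X_t=b_t(\hat X_t,\theta)\,\dd t+\hat a_t(\hat X_t,\theta)^{1/2}\dd B_t,\qquad
b_t(X_t,\theta)=\E[\beta_t|X_t,\theta],\quad \hat a_t(X_t,\theta)=\E[a_t|X_t,\theta],
\]
such that $\theta$ is measurable at time $0$ and $(\theta,\hat X_t)$ has the law of $(\theta,X_t)$ for all $t$. The coupling $\pi$ is a \emph{fixed point} if $(\hat X_0,\hat X_1)\sim\pi$ for some Markovian projection. The design is \emph{exact} for $k$ if every admissible Schr\"odinger coupling for $k$ is a fixed point.
\end{definition}

Under \eqref{eq:adm}, a Markovian projection always exists \citep[Corollary 3.7]{brunick}. It need not be unique. Asking only that \emph{some} projection preserve $\pi$ makes our negative results stronger.

\subsection{Rigidity}

\begin{theorem}\label{thm:rigid}
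Consider an unlabelled design.
\begin{enumerate}
\item[(a)] If it is exact for $k$, then $k$ is Gaussian. Equivalently, $c$ is a quadratic polynomial.
\item[(b)] Assume that $a_t=\sigma_t^2\Id$ with $\sigma_t>0$ deterministic. Let $\ell_t=\E_k[W_t]$, and let $\Q$ be the Markov reference $\dd X_t=\dot\ell_t\,\dd t+\sigma_t\dd B_t$. The design is exact for $k$ if and only if, for almost every $t$, both the law of $(U,W_t)$ under $\Pb_k$ and the function $\E_k[\beta_t|U,W_t]$ are the same as for $\Q$ and its bridges.
\end{enumerate}
When the conditions in (b) hold, every admissible coupling with a density has the same Markovian projections under the design as under IMF with reference $\Q$.
\end{theorem}

A Markovian projection sees a bridge only through the two objects named in (b). In this sense (b) identifies the bridge as far as the loop can detect it.

The proof treats exactness as an inverse problem. We take very wide marginals and modulate them by small waves. Exactness then prescribes the time-one kernel of a diffusion with a small periodic drift. At linear order, this kernel determines every nonzero Fourier mode of the drift at almost every time. The first-order terms identify the laws of $W_t$ and $U-W_t$ separately. The interaction between a wave at time $0$ and a wave at time $1$ identifies their joint law.

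\subsection{Labelled Designs}

We measure the noise of a labelled design by its mean quadratic variation given the label. Set
\[
m_\theta=\E_k[U|\theta],\qquad S_\theta=\E_k\Big[\int_0^1a_t\,\dd t\,\Big|\,\theta\Big].
\]

\begin{theorem}\label{thm:mixture}
If a design is exact for $k$, then $k=\E_k[\N(m_\theta,S_\theta)]$. Conversely, if $k=\int\N(m,S)\,\rho(\dd m,\dd S)$ for a probability measure $\rho$, then there is an exact design for $k$ under which $(m_\theta,S_\theta)\sim\rho$. Its paths are Brownian bridges given the label.
\end{theorem}

Every $k$ is a mixture of point masses, which corresponds to the design that changes no pair. The content of the theorem is therefore the amount of noise that an exact design can use.

\section{Labelled Schr\"odinger Bridge Matching}\label{sec:algo}

We now allow general costs $c(x,y)$, and marginals without densities. Theorem~\ref{thm:mixture} suggests extracting a Gaussian mixture from $e^{-c/\eps}$ and leaving the remainder untouched.

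\begin{definition}\label{def:rule}
Let $\rho$ be a nonzero $\sigma$-finite measure on a Polish space. A \emph{labelling rule} of variance $\sigma^2$ is a measurable family $r_\theta(x,y)>0$ such that $\int r_\theta(x,y)\rho(\dd\theta)\le1$ and, for some measurable $f_\theta,g_\theta>0$,
\begin{equation}\label{eq:rule}
r_\theta(x,y)\,e^{-c(x,y)/\eps}=f_\theta(x)\,g_\theta(y)\,\varphi_{\sigma^2}(y-x).
\end{equation}
\end{definition}

Algorithm~\ref{alg} describes Labelled Schr\"odinger Bridge Matching (LSBM). The cost enters only through the rule. We analyse the ideal algorithm, in which the regression is exact and the SDE solution is the Markovian projection given $\theta$. For Brownian bridges this projection is unique (Lemma~\ref{lem:pyth}).

\begin{algorithm}[h]
\caption{Labelled Schr\"odinger Bridge Matching}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a coupling $\pi^0$ of $\mu$ and $\nu$, and a labelling rule of variance $\sigma^2$.
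\FOR{$n=0,1,2,\dots$}
\STATE Draw $(X_0,X_1)\sim\pi^n$ and a label from $r_\theta(X_0,X_1)\rho(\dd\theta)$. With the remaining probability, leave the pair unlabelled.
\STATE Join each labelled pair by a Brownian bridge of variance $\sigma^2$.
\STATE Regress $(X_1-X_t)/(1-t)$ on $(t,X_t,\theta)$ to obtain $b_t(X_t,\theta)$.
\STATE In each labelled pair, replace $X_1$ by $\hat X_1$, where $\dd\hat X_t=b_t(\hat X_t,\theta)\dd t+\sigma\dd B_t$ and $\hat X_0=X_0$.
\STATE Keep the unlabelled pairs, and let $\pi^{n+1}$ be the law of the resulting pair.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Choice of the rule.}
For a smooth convex cost, the label is a noisy copy of the displacement. It is accepted according to how well a quadratic majorant, centred at the label, fits the cost.

\begin{proposition}\label{prop:rules}
(a) Let $c=c(y-x)$ be convex with $L$-Lipschitz gradient. Let $\sigma^2<\eps/L$ and $s^{-2}=\sigma^{-2}-L/\eps$. For $\theta\in\R^d$ and $u=y-x$, set
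\begin{equation}\label{eq:smooth}
r_\theta(x,y)=\varphi_{s^2}(\theta-u)\exp\Big[\tfrac1\eps\Big(c(u)-c(\theta)-\nabla c(\theta)\cdot(u-\theta)-\tfrac L2|u-\theta|^2\Big)\Big].
\end{equation}
With $\rho$ the Lebesgue measure, this is a labelling rule of variance $\sigma^2$. Every pair is labelled with probability at least $(1-L\sigma^2/\eps)^{d/2}$.

(b) Let $c(x,y)\ge0$ be Borel and locally bounded, and let $\bar c(x)$ be its supremum over $\mathsf B_{|x|}\times\mathsf B_{|x|}$. For any $\sigma>0$, a labelling rule with a single label is given by
\begin{equation}\label{eq:crude}
r(x,y)=\exp\big[(c(x,y)-\bar c(x)-\bar c(y))/\eps-|y-x|^2/(2\sigma^2)\big].
\end{equation}
\end{proposition}

Rule \eqref{eq:crude} is not equivariant and may label very few pairs. Its role is to show that a rule always exists.

\paragraph{Convergence.}
The next theorem applies to any rule.

\begin{theorem}\label{thm:conv}
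Let $\mu,\nu$ have finite second moments and let $0\le c\in L^1(\mu\otimes\nu)$. Run LSBM with any labelling rule, from a coupling with $J_\eps(\pi^0)<\infty$, for instance $\mu\otimes\nu$.
\begin{enumerate}
\item[(a)] Each $\pi^n$ is a coupling of $\mu$ and $\nu$, the sequence $J_\eps(\pi^n)$ is nonincreasing, and $\pi^n\to\pi^\star$ in total variation.
\item[(b)] Suppose that $\mu,\nu$ are supported in $\mathsf B_R$ and that $r_\theta\ge\underline r_\theta$ on $\mathsf B_R\times\mathsf B_R$, with $\underline r_\theta\ge0$ measurable in $\theta$. Then
\[
\KL(\pi^{n+1}|\pi^\star)\le(1-\kappa)\,\KL(\pi^n|\pi^\star),\qquad
\kappa=e^{-2R\sqrt d/\sigma-2R^2/\sigma^2}\int\underline r_\theta\,\rho(\dd\theta).
\]
For both rules of Proposition~\ref{prop:rules} one can take $\kappa>0$. For \eqref{eq:smooth} with $\sigma^2=\eps/(2L)$, one can take $\kappa\ge\exp(-2d-16LR^2/\eps)$.
\end{enumerate}
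\end{theorem}

\paragraph{Unregularized transport.}
The regularization and the rule may change from one step to the next.

\begin{corollary}\label{cor:ot}
Let $\mu,\nu$ be supported in $\mathsf B_R$, let $c\ge0$ be continuous, and let $\pi^0=\mu\otimes\nu$. At step $n$, use a regularization $\eps_n\downarrow0$ and a rule with constant $\kappa_n$ in Theorem~\ref{thm:conv}(b). If $\sum_n\kappa_n=\infty$, then $\int c\,\dd\pi^n$ converges to the optimal transport cost. This holds for $\eps_n=C/\log(n+2)$ with $C$ large enough, using either \eqref{eq:crude} with a fixed $\sigma$ or, when it applies, \eqref{eq:smooth} with $\sigma_n^2=\eps_n/(2L)$.
\end{corollary}

\paragraph{Optimal noise level.}
For $d\ge2$ and $\sigma^2=\eps/(Ld)$, rule \eqref{eq:smooth} labels at least half of the pairs. This variance is $d$ times smaller than the one IMF uses for the cost $L|u|^2/2$. The loss cannot be avoided. Define
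\[
p(c,\sigma)=\sup\big\{\Pb_k(S_\theta\succeq\sigma^2\Id)\ :\ \text{designs exact for }k\propto e^{-c/\eps}\big\}.
\]

\begin{theorem}\label{thm:noise}
Let $d\ge2$ and $0<\sigma^2\le\eps/(2L)$. Every convex $c$ with $L$-Lipschitz gradient and integrable $e^{-c/\eps}$ satisfies
\[
p(c,\sigma)\ge\exp(-dL\sigma^2/\eps).
\]
Conversely, there is a $C^2$ cost with $\frac L3\Id\preceq\nabla^2c\preceq L\,\Id$, depending on $\sigma$, such that
\[
p(c,\sigma)\le2\exp(-c_0\,dL\sigma^2/\eps),\qquad c_0=1/16200 .
\]
\end{theorem}

\section{Related Work}

\paragraph{Markovian fitting.}
The Markovian projection goes back to \citet{gyongy}, and the link between Markov and reciprocal measures is surveyed by \citet{lrz}. IMF and its convergence are due to \citet{shi} and \citet{peluchetti}. Lemma~\ref{lem:pyth} rests on their Pythagorean identity, which we prove in the form needed here. Exponential rates were obtained by \citet{silveri} for long time horizons under strong or weak log-concavity, and by \citet{sokolov} on finite spaces. These works assume a Markov reference. Theorem~\ref{thm:rigid} is a converse, which derives the Markov structure from exactness.

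\paragraph{General costs.}
\citet{liu} treats convex costs by restricting the velocity field and changing the loss. \citet{hertrich} show that this method has non-optimal fixed points, already for the quadratic cost, and \citet{chambolle} study reflow combined with minibatch transport. \citet{gsbm} add running state costs to bridge matching. The closest result to Theorem~\ref{thm:conv} is the projected Langevin dynamics of \citet{clp}. It also preserves both marginals and targets EOT for general costs, but it is a continuous-time flow of couplings and needs smooth costs and densities.

\paragraph{Borrowed ideas.}
Giving the drift an extra input appears in \citet{augmented}, where the input is $X_0$ and the purpose is to preserve a coupling. Our labels are a form of data augmentation \citep{tanner}, and \eqref{eq:smooth} is modelled on the proximal sampler \citep{lee}. Testing a linearized inverse problem on exponentials is due to \citet{calderon}. The use of interacting waves follows the higher-order linearization method of \citet{klu}. The lattice argument for Theorem~\ref{thm:noise} uses the idea of the smoothing parameter \citep{micciancio}.

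\section{Examples}

\paragraph{Gaussian interpolants.}
Consider $X_t=(1-\lambda_t)X_0+\lambda_tX_1+\gamma_tZ$, sampled with diffusion coefficient $\sigma_t>0$ as in \citet{albergo}. Assume that $\gamma>0$ on $(0,1)$ and that $|\dot\lambda|+|\dot\gamma|+\sigma^2+\sigma^2/\gamma$ is integrable. Replacing $Z$ by a stationary Ornstein--Uhlenbeck process $Z_t$ of rate $\sigma_t^2/(2\gamma_t^2)$ gives the unlabelled design
\[
W_t=\lambda_tu+\gamma_tZ_t,\qquad\beta_t=\dot\lambda_tu+\big(\dot\gamma_t-\sigma_t^2/(2\gamma_t)\big)Z_t,\qquad a_t=\sigma_t^2\Id .
\]
Let $A_t=\int_0^t\sigma_s^2\,\dd s$. By Theorem~\ref{thm:rigid}, this design is exact for some kernel if and only if
\[
\lambda_t=A_t/A_1,\qquad\gamma_t^2=A_t(A_1-A_t)/A_1 .
\]
The sampler noise thus determines the whole interpolant. The three-function bridges of \citet[Appendix B]{shi} have mean $\bar\alpha_tx_0+\bar\beta_tx_1$. When $\bar\alpha_t+\bar\beta_t>0$, dividing by this sum reduces them to the form above. Under the same integrability, only the bridges of Markov measures among them are exact.

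\paragraph{Power costs.}
Let $c(u)=|u|^p$ with $p\ge1$. For $p\ne2$, no unlabelled design is exact. For $p<2$, the function $t\mapsto e^{-t^{p/2}/\eps}$ is completely monotone, so $k$ is a scale mixture of Gaussians and one scalar label suffices. For $p>2$, the kernel decays faster than any Gaussian, so $S_\theta$ is almost surely singular in every exact design. In that case one must give up equivariance to use nondegenerate noise, as \eqref{eq:crude} does. Theorem~\ref{thm:conv} then covers all $p\ge1$, for marginals with moments of order $\max(2,p)$.

\section{Discussion}

Within the class studied here, IMF is the only exact form of iterated bridge matching, and other costs require an extra input to the drift. With that input, Brownian bridges and least squares suffice.

Several limitations remain. The results of Section~\ref{sec:designs} and Theorem~\ref{thm:noise} assume translation equivariance and continuous paths. They concern exactness at fixed $\eps$, so they do not rule out designs whose bias vanishes with the noise. The convergence results assume exact regression, and the constant $\kappa$ is exponentially small. We claim no polynomial complexity bound and report no experiments.

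We do not know whether Theorem~\ref{thm:rigid}(b) extends to random diffusion coefficients. We also do not know whether every exact family of bridges without equivariance comes from a Markov reference.

\begin{thebibliography}{99}\small
\bibitem[Albergo et~al.(2023)]{albergo} M.~Albergo, N.~Boffi and E.~Vanden-Eijnden. Stochastic interpolants: a unifying framework for flows and diffusions. arXiv:2303.08797, 2023.
\bibitem[Brunick and Shreve(2013)]{brunick} G.~Brunick and S.~Shreve. Mimicking an It\^o process by a solution of a stochastic differential equation. \emph{Ann. Appl. Probab.}, 23, 2013.
\bibitem[Calder\'on(1980)]{calderon} A.~P. Calder\'on. On an inverse boundary value problem. In \emph{Seminar on Numerical Analysis and its Applications to Continuum Physics}, 1980.
\bibitem[Chambolle and Hertrich(2026)]{chambolle} A.~Chambolle and J.~Hertrich. Limit points of reflow with minibatch optimal transport. arXiv:2608.07042, 2026.
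\bibitem[Conforti et~al.(2023)]{clp} G.~Conforti, D.~Lacker and S.~Pal. Projected Langevin dynamics and a gradient flow for entropic optimal transport. arXiv:2309.08598, 2023.
\bibitem[De~Bortoli et~al.(2023)]{augmented} V.~De~Bortoli, G.-H. Liu, T.~Chen, E.~Theodorou and W.~Nie. Augmented bridge matching. arXiv:2311.06978, 2023.
\bibitem[Gentiloni~Silveri et~al.(2025)]{silveri} M.~Gentiloni~Silveri, G.~Conforti and A.~Durmus. Exponential convergence guarantees for Iterative Markovian Fitting. arXiv:2510.20871, 2025.
\bibitem[Gy\"ongy(1986)]{gyongy} I.~Gy\"ongy. Mimicking the one-dimensional marginal distributions of processes having an It\^o differential. \emph{Probab. Theory Related Fields}, 71, 1986.
\bibitem[Hertrich et~al.(2025)]{hertrich} J.~Hertrich, A.~Chambolle and J.~Delon. On the relation between rectified flows and optimal transport. arXiv:2505.19712, 2025.
\bibitem[Kurylev et~al.(2018)]{klu} Y.~Kurylev, M.~Lassas and G.~Uhlmann. Inverse problems for Lorentzian manifolds and non-linear hyperbolic equations. \emph{Invent. Math.}, 212, 2018.
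\bibitem[Lee et~al.(2021)]{lee} Y.~T. Lee, R.~Shen and K.~Tian. Structured logconcave sampling with a restricted Gaussian oracle. In \emph{COLT}, 2021.
\bibitem[L\'eonard(2012)]{leonard} C.~L\'eonard. Girsanov theory under a finite entropy condition. In \emph{S\'eminaire de Probabilit\'es XLIV}, 2012.
\bibitem[L\'eonard et~al.(2014)]{lrz} C.~L\'eonard, S.~R{\oe}lly and J.-C. Zambrini. Reciprocal processes. A measure-theoretical point of view. \emph{Probab. Surv.}, 11, 2014.
\bibitem[Liu et~al.(2024)]{gsbm} G.-H. Liu, Y.~Lipman, M.~Nickel, B.~Karrer, E.~Theodorou and R.~Chen. Generalized Schr\"odinger bridge matching. In \emph{ICLR}, 2024.
\bibitem[Liu(2022)]{liu} Q.~Liu. Rectified flow: a marginal preserving approach to optimal transport. arXiv:2209.14577, 2022.
\bibitem[Liu et~al.(2023)]{liuflow} X.~Liu, C.~Gong and Q.~Liu. Flow straight and fast: learning to generate and transfer data with rectified flow. In \emph{ICLR}, 2023.
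\bibitem[Micciancio and Regev(2007)]{micciancio} D.~Micciancio and O.~Regev. Worst-case to average-case reductions based on Gaussian measures. \emph{SIAM J. Comput.}, 37, 2007.
\bibitem[Nutz(2021)]{nutz} M.~Nutz. \emph{Introduction to Entropic Optimal Transport}. Lecture notes, Columbia University, 2021.
\bibitem[Peluchetti(2023)]{peluchetti} S.~Peluchetti. Diffusion bridge mixture transports, Schr\"odinger bridge problems and generative modeling. \emph{J. Mach. Learn. Res.}, 24, 2023.
\bibitem[Powers and St{\o}rmer(1970)]{powers} R.~Powers and E.~St{\o}rmer. Free states of the canonical anticommutation relations. \emph{Comm. Math. Phys.}, 16, 1970.
\bibitem[Shi et~al.(2023)]{shi} Y.~Shi, V.~De~Bortoli, A.~Campbell and A.~Doucet. Diffusion Schr\"odinger bridge matching. In \emph{NeurIPS}, 2023. arXiv:2303.16852.
\bibitem[Siegel(1945)]{siegel} C.~L. Siegel. A mean value theorem in geometry of numbers. \emph{Ann. of Math.}, 46, 1945.
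\bibitem[Sokolov and Korotin(2025)]{sokolov} K.~Sokolov and A.~Korotin. Exponential convergence rate for Iterative Markovian Fitting. arXiv:2508.02770, 2025.
\bibitem[Tanner and Wong(1987)]{tanner} M.~Tanner and W.~H. Wong. The calculation of posterior distributions by data augmentation. \emph{J. Amer. Statist. Assoc.}, 82, 1987.
\end{thebibliography}

\appendix

\section*{Outline of the Appendix}

Appendix~\ref{app:aux} contains three lemmas on Markovian projections. Appendix~\ref{app:proofs} proves the results of the main text. Theorem~\ref{thm:mixture} comes first because Theorem~\ref{thm:rigid} uses it.

\section{Auxiliary Results}\label{app:aux}

\subsection{Markov Mixtures of Bridges}

\begin{lemma}\label{lem:self}
Let $\pi$ be admissible. Assume that $\beta_t$ is a function of $(t,\theta,X_t,X_1)$, that $a_t$ is a function of $(t,\theta)$, and that $X$ is Markov given $\theta$. Then $(\theta,X)$ is a Markovian projection of $\pi$.
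\end{lemma}

\begin{proof}
In the filtration generated by $\theta$ and $X$, the process $X$ has the same bracket and has drift $\E[\beta_t|\theta,X_{[0,t]}]$. By the Markov property this drift equals $b_t(X_t,\theta)$. The martingale part can be written as $\int a_t^{1/2}\dd B_t$ on an extension of the probability space.
\end{proof}

\subsection{Wide Marginals}

Let $f,g$ be Borel functions with values in $[1/2,3/2]$. For $\tau>0$, consider the Schr\"odinger coupling
\begin{equation}\label{eq:wide}
\pi_\tau(x,y)=Z_\tau^{-1}\varphi_\tau(x)f(x)g(y)k(y-x),\qquad Z_\tau\in[1/4,9/4].
\end{equation}
The density of $U$ is at most $9k$, so $\pi_\tau$ is admissible. Let $V_t$ stand for $\beta_t$ or $a_t$, and define
\[
H_t(z)=f(z-W_t)\,g(z+U-W_t),\qquad
\bar V_t(z,\theta)=\frac{\E_k[V_tH_t(z)|\theta]}{\E_k[H_t(z)|\theta]} .
\]

\begin{lemma}\label{lem:wide}
Let $V^\tau_t(X_t,\theta)=\E_{\pi_\tau}[V_t|X_t,\theta]$. Then $\int_0^1\E_{\pi_\tau}|V^\tau_t-\bar V_t|(X_t,\theta)\,\dd t\to0$ as $\tau\to\infty$.
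\end{lemma}

\begin{proof}
With respect to $\Pb_k(\dd\theta)\dd z$, the pair $(\theta,X_t)$ has density
\[
p^\tau_t(z,\theta)=Z_\tau^{-1}\E_k[\varphi_\tau(z-W_t)H_t(z)|\theta].
\]
Inserting $V_t$ in this expectation gives $p^\tau_tV^\tau_t$. Since $\E_k[(V_t-\bar V_t)H_t(z)|\theta]=0$, we have
\[
p^\tau_t\,(V^\tau_t-\bar V_t)=Z_\tau^{-1}\E_k\big[(V_t-\bar V_t)H_t(z)\{\varphi_\tau(z-W_t)-\varphi_\tau(z)\}\,\big|\,\theta\big].
\]
Now $H_t/Z_\tau\le9$ and $|\bar V_t|\le9\,\E_k[|V_t|\,|\,\theta]$. The quantity in the statement is therefore at most
\[
9\int_0^1\E_k\Big[\big(|V_t|+9\,\E_k[|V_t|\,|\,\theta]\big)\,\|\varphi_\tau(\cdot-W_t)-\varphi_\tau\|_{L^1}\Big]\dd t .
\]
The $L^1$ norm is at most $2$ and tends to $0$. Dominated convergence concludes the proof.
\end{proof}

\subsection{Entropy Decrease for Brownian Bridges}

\begin{lemma}\label{lem:pyth}
Let $\pi$ have finite second moments, and let $\Pi$ be its mixture of Brownian bridges of variance $\sigma^2$.
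\begin{enumerate}
\item[(i)] The Markovian projection $\M$ of $\pi$ is unique in law and is a Markov process.
\item[(ii)] Let $\pi'=\varphi_{\sigma^2}(y-x)\lambda_0(\dd x)\lambda_1(\dd y)$ be a probability measure with finite second moments, where $\lambda_0,\lambda_1$ are $\sigma$-finite. Then
\[
\KL(\pi|\pi')\ge\KL(\M_{0,1}|\pi')+I_\Pi(X_0;X_1|X_{1/2}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The drift \eqref{eq:imf} is a ratio of Gaussian convolutions with a positive denominator. It is continuous, and locally Lipschitz in $z$, locally uniformly in $t\in(0,1)$. Pathwise uniqueness thus holds from every positive time. This gives the Markov property, and shows that the law on $[\delta,1]$ is determined by $\Pi_\delta$. Continuity of the paths then determines the law on $[0,1]$.

(ii) Let $\Pi'$ be the bridge mixture of $\pi'$. Its finite-dimensional laws are products of heat kernels weighted at the two ends, so $\Pi'$ is Markov. By Lemma~\ref{lem:self} it solves an SDE whose drift $b'$ has the regularity found in (i).

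Let $\KL_\delta$ denote relative entropy on the time interval $[\delta,1-\delta]$. In the filtration generated by $X$ from time $\delta$, the drift under $\Pi$ is $\tilde\beta_t=\E[\beta_t|X_{[\delta,t]}]$. It is square integrable on this interval, and $\E[\tilde\beta_t|X_t]=b_t(X_t)$. We apply Girsanov's formula, stopped when the path or the energy of the drift becomes large; see also \citet{leonard}. Since $\M_t=\Pi_t$ for all $t$, it gives the following identities in $[0,\infty]$:
\begin{align*}
\KL_\delta(\Pi|\Pi')&=\KL(\Pi_\delta|\Pi'_\delta)+\frac1{2\sigma^2}\int_\delta^{1-\delta}\E_\Pi|\tilde\beta_t-b'_t(X_t)|^2\dd t,\\
\KL_\delta(\M|\Pi')&=\KL(\Pi_\delta|\Pi'_\delta)+\frac1{2\sigma^2}\int_\delta^{1-\delta}\E_\Pi|b_t(X_t)-b'_t(X_t)|^2\dd t,\\
\KL_\delta(\Pi|\M)&=\frac1{2\sigma^2}\int_\delta^{1-\delta}\E_\Pi|\tilde\beta_t-b_t(X_t)|^2\dd t .
\end{align*}
Conditioning on $X_t$ shows that the first line is the sum of the other two. As $\delta\downarrow0$, the $\sigma$-fields increase to the full one. Hence
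\[
\KL(\pi|\pi')=\KL(\Pi|\Pi')=\KL(\M|\Pi')+\KL(\Pi|\M).
\]
The first term on the right is at least $\KL(\M_{0,1}|\pi')$. For the second, restrict to the times $0,1/2,1$. Under $\M$, the endpoints are independent given $X_{1/2}$. The product measure closest to a given joint law is the product of its marginals, so $\KL(\Pi|\M)\ge I_\Pi(X_0;X_1|X_{1/2})$.
\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:mixture}}

Assume that the design is exact, and take $f=g=1$ in \eqref{eq:wide}. Then $U\sim k$ and $\theta\sim\Pb_k$ for every $\tau$. The fields $\bar\beta_t(\theta)=\E_k[\beta_t|\theta]$ and $\bar a_t(\theta)=\E_k[a_t|\theta]$ do not depend on $z$.

Let $(\theta,\hat X)$ be a Markovian projection with endpoint law $\pi_\tau$, driven by $B$. Set
\[
Y=\int_0^1\bar\beta_t(\theta)\,\dd t+\int_0^1\bar a_t(\theta)^{1/2}\dd B_t .
\]
By \eqref{eq:adm}, $N$ is a true martingale, so $\int_0^1\bar\beta_t(\theta)\dd t=m_\theta$. Since $B$ is independent of $\theta$, the law of $Y$ is $\E_k[\N(m_\theta,S_\theta)]$ for every $\tau$.

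Positive semidefinite matrices satisfy $\|A^{1/2}-A'^{1/2}\|_{\mathrm F}^2\le\|A-A'\|_{\mathrm{tr}}$ \citep{powers}. Together with the It\^o isometry and Lemma~\ref{lem:wide}, this gives $\E|\hat X_1-\hat X_0-Y|\to0$ as $\tau\to\infty$. But $\hat X_1-\hat X_0\sim k$ for every $\tau$. The two laws are therefore equal.

Conversely, let $\theta=(m,S)\sim\rho$ and $W_t=tm+S^{1/2}B_t$, so that $U=W_1\sim k$. Define the design by conditioning on $U=u$. Given $\theta$, the path is a Brownian bridge, with $\beta_t=(u-W_t)/(1-t)$ and $a_t=S$. Condition \eqref{eq:adm} holds under $\E_k$ because
\[
\E_k\tr S\le\E_k|U|^2,\qquad \E_k|\beta_t|\le\E_k|U|+\big(\E_k\tr S/(1-t)\big)^{1/2}.
\]
Clearly $(m_\theta,S_\theta)=(m,S)$. Under a Schr\"odinger coupling and given $\theta$, the law of $X$ is that of a process with independent increments, started from Lebesgue measure and weighted by $f(X_0)g(X_1)$. It is therefore Markov, and Lemma~\ref{lem:self} gives exactness. \qed

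\subsection{Proof of Theorem~\ref{thm:rigid}}

Part (a) is Theorem~\ref{thm:mixture} with a constant label.

Assume that the conditions in (b) hold, and let $\pi$ be admissible with a density. The law of $U$ is absolutely continuous with respect to $k$, and the bridge is independent of $X_0$ given $U$. Hence the law of $(X_0,U,W_t)$ and the conditional mean of $\beta_t$ given this triple are the same as for the bridges of $\Q$. So are the law of $X_t$ and the drift $b_t$, which proves the last assertion. For a Schr\"odinger coupling, the mixture of $\Q$-bridges is Markov. Lemma~\ref{lem:self} then gives exactness.

It remains to prove necessity in (b). We make a deterministic change of time, dilate space, and subtract $\ell_t$. These operations preserve exactness. We may thus assume that $a_t=\Id$ and $\E_k\beta_t=0$ for almost every $t$. Theorem~\ref{thm:mixture} then gives $k=\varphi_1$. A star marks quantities of the standard Brownian bridge design, whose drift is $\beta^*_t=(U-W_t)/(1-t)$. The function $M_t=\E_k|\beta_t|+\E_k|\beta_t^*|$ is integrable.

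\paragraph{Step 1: the kernel of a periodic diffusion.}
Fix $\xi,\eta\in\R^d$ with rational coordinates. For $0<\delta\le1/4$, set
\[
f(x)=1+2\delta\cos(\xi\cdot x),\qquad g(y)=1+2\delta\cos(\eta\cdot y),\qquad
b^\delta_t(z)=\frac{\E_k[\beta_tH_t(z)]}{\E_k[H_t(z)]} .
\]
The field $b_t^\delta$ is periodic. Its supremum and its Lipschitz constant are at most $C\delta M_t$, where $C$ depends only on $\xi$ and $\eta$. Let $Z^x$ be the strong solution of $\dd Z_t=b^\delta_t(Z_t)\dd t+\dd B_t$ started from $x$. For $e_\zeta(y)=e^{i\zeta\cdot y}$, we claim that
\begin{equation}\label{eq:kernel}
\E\,e_\zeta(Z^x_1)=P_1(ge_\zeta)(x)/P_1g(x)\qquad\text{for all }x,\zeta\in\R^d .
\end{equation}

By continuity we may take $\zeta$ rational. The difference $\Delta(x)$ between the two sides is then continuous and periodic. Let $\hat X$ be a Markovian projection with endpoint law $\pi_\tau$, and let $\beta^\tau$ be its drift. Run $Z$ from $\hat X_0$ with the Brownian motion that drives $\hat X$. Gronwall's lemma and Lemma~\ref{lem:wide} give
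\[
\E|\hat X_1-Z_1|\le e^{C\int_0^1M_t\dd t}\int_0^1\E|\beta^\tau_t-b^\delta_t|(\hat X_t)\,\dd t\longrightarrow0\qquad(\tau\to\infty).
\]
The right side of \eqref{eq:kernel} equals $\E[e_\zeta(\hat X_1)|\hat X_0=x]$. Therefore $\E|\Delta(\hat X_0)|\to0$. The density of $\hat X_0$ is at least $\varphi_\tau/9$, and $\int|\Delta|\varphi_\tau$ converges to the mean of $|\Delta|$ over a period. This mean is zero, which proves \eqref{eq:kernel}.

\paragraph{Step 2: linearization.}
For the Brownian design, $W_t$ and $U-W_t$ are independent Gaussians, so $b^{*\delta}_t=\nabla\log P_{1-t}g$. The function $\psi^\delta_t=P_{1-t}(ge_\zeta)/P_{1-t}g$ solves the backward Kolmogorov equation with drift $b^{*\delta}$. It\^o's formula along $Z^x$ and \eqref{eq:kernel} give
\begin{equation}\label{eq:duhamel}
\E\int_0^1\big[(b^\delta_t-b^{*\delta}_t)\cdot\nabla\psi^\delta_t\big](Z^x_t)\,\dd t=0 .
\end{equation}
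Expanding the two ratios in $\delta$, we have, uniformly in $z$,
\[
b^\delta_t-b_t^{*\delta}=\delta D^{(1)}_t+\delta^2D^{(2)}_t+O(\delta^3M_t).
\]
Each $D^{(j)}_t$ is a trigonometric polynomial in $z$ with coefficients $O(M_t)$. Call a field $D$ \emph{invisible} if
\[
\E\int_0^1[D_t\cdot\nabla P_{1-t}e_\zeta](x+B_t)\,\dd t=0\qquad\text{for all }x,\zeta\in\R^d .
\]
As $\delta\to0$, we have $Z^x\to x+B$ and $\nabla\psi_t^\delta\to\nabla P_{1-t}e_\zeta$ uniformly. Dividing \eqref{eq:duhamel} by $\delta$ shows that $D^{(1)}$ is invisible. If $D^{(1)}=0$, dividing by $\delta^2$ shows that $D^{(2)}$ is invisible.

\paragraph{Step 3: invisible fields have no nonzero mode.}
Let $D_t(z)=\sum_\omega d^\omega_te^{i\omega\cdot z}$ be invisible, where the sum is finite and $d^\omega\in L^1([0,1];\mathbb C^d)$. Computing the Gaussian expectations gives
\[
\sum_\omega e^{i\omega\cdot x}\;\zeta\cdot\mathcal L^\omega(\omega\cdot\zeta)=0,\qquad
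\mathcal L^\omega(s)=\int_0^1d^\omega_t\,e^{-t(s+|\omega|^2/2)}\,\dd t .
\]
Since $x$ is arbitrary, each term vanishes. Fix $\omega\ne0$ and $s\ne0$. The affine hyperplane $\{\zeta:\omega\cdot\zeta=s\}$ spans $\R^d$, so $\mathcal L^\omega(s)=0$. Uniqueness of the Laplace transform gives $d^\omega_t=0$ for almost every $t$.

\paragraph{Step 4: identification of the bridge.}
Define
\[
F_t(\xi,\eta)=\E_k\big[e^{-i\xi\cdot W_t+i\eta\cdot(U-W_t)}\big],\qquad
G_t(\xi,\eta)=\E_k\big[\beta_t\,e^{-i\xi\cdot W_t+i\eta\cdot(U-W_t)}\big].
\]
It\^o's formula, applied conditionally on $U$, yields
\begin{equation}\label{eq:ode}
\partial_tF_t=-i(\xi+\eta)\cdot G_t-\tfrac12|\xi+\eta|^2F_t,\qquad F_0=e^{-|\eta|^2/2}.
\end{equation}
The same equation holds for $(F^*,G^*)$.

Choose $\xi,\eta$ so that the nine vectors $0,\pm2\xi,\pm2\eta,\pm(\xi+\eta),\pm(\xi-\eta)$ are distinct. Such rational pairs are dense. The term of order $\delta$ in $b_t^\delta$ has only the frequencies $\pm\xi$ and $\pm\eta$. Its coefficients at $\xi$ and $\eta$ are $G_t(\xi,0)$ and $G_t(0,\eta)$. Steps 2 and 3 give $D^{(1)}=0$. Thus $G=G^*$ at $(\xi,0)$ and $(0,\eta)$, and \eqref{eq:ode} gives $F=F^*$ at these two points.

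It follows that $D^{(2)}$ is invisible. In the term of order $\delta^2$ in $b_t^\delta$, the coefficient at frequency $\xi+\eta$ is
\[
G_t(\xi,\eta)-G_t(\xi,0)F_t(0,\eta)-G_t(0,\eta)F_t(\xi,0).
\]
By Step 3 it equals its starred version. The last two terms are already known to agree, so $G_t(\xi,\eta)=G_t^*(\xi,\eta)$ for almost every $t$. Then \eqref{eq:ode} gives $F_t(\xi,\eta)=F_t^*(\xi,\eta)$.

We have used countably many pairs $(\xi,\eta)$, and $F_t,G_t$ are continuous whenever $M_t<\infty$. Hence $F_t=F_t^*$ and $G_t=G_t^*$ on $\R^{2d}$ for almost every $t$. These Fourier transforms determine the law of $(U,W_t)$ and the function $\E_k[\beta_t|U,W_t]$. \qed

\subsection{Proof of Proposition~\ref{prop:rules}}

(a) By smoothness and convexity, the exponent in \eqref{eq:smooth} lies between $-L|u-\theta|^2/(2\eps)$ and $0$. Since $\sigma^2/s^2=1-L\sigma^2/\eps$, this gives
\begin{equation}\label{eq:sandwich}
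(1-L\sigma^2/\eps)^{d/2}\,\varphi_{\sigma^2}(\theta-u)\le r_\theta\le\varphi_{s^2}(\theta-u).
\end{equation}
Integrating in $\theta$ gives both bounds on the labelling probability. As a function of $u$, the product $r_\theta e^{-c/\eps}$ is proportional to $\varphi_{\sigma^2}(u-\theta+\sigma^2\nabla c(\theta)/\eps)$. This is $\varphi_{\sigma^2}(y-x)$ times the exponential of an affine function of $y-x$, so \eqref{eq:rule} holds.

(b) We have $c(x,y)\le\max(\bar c(x),\bar c(y))$ and $\bar c\ge0$, so $r\le1$. Identity \eqref{eq:rule} is immediate. \qed

\subsection{Proof of Theorem~\ref{thm:conv}}

\paragraph{One step.}
For a coupling $\pi$, set $w_\theta=\int r_\theta\,\dd\pi$ and $\pi^\theta=r_\theta\pi/w_\theta$. For $\rho$-almost every $\theta$, this is a probability measure with finite second moments. Let $\M^\theta$ be its Markovian projection. One step of LSBM returns
\[
\pi^+=\Big(1-\int r_\theta\,\rho(\dd\theta)\Big)\pi+\int w_\theta\,\M^\theta_{0,1}\,\rho(\dd\theta).
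\]
As $\M^\theta_{0,1}$ and $\pi^\theta$ have the same marginals, $\pi^+$ is a coupling of $\mu$ and $\nu$.

Assume that $\KL(\pi|\pi^\star)<\infty$, and treat ``unlabelled'' as one more value of the label. Labelling $\pi$ and $\pi^\star$ by the same rule does not change their relative entropy. By the chain rule, it equals the relative entropy of the labels plus the average relative entropy given the label. By \eqref{eq:eot} and \eqref{eq:rule}, the measure $(\pi^\star)^\theta$ has the form required in Lemma~\ref{lem:pyth}(ii). We apply that lemma for each $\theta$ and then discard the label, which can only lower relative entropy. This gives
\begin{equation}\label{eq:descent}
\KL(\pi^+|\pi^\star)\le\KL(\pi|\pi^\star)-\iint\mathcal I(q_{\theta,z}\,\pi)\,\rho(\dd\theta)\,\dd z .
\end{equation}
Here $q_{\theta,z}(x,y)=r_\theta(x,y)\,\varphi_{\sigma^2/4}(z-\frac{x+y}2)$ is the density of $(\theta,X_{1/2})$ given the pair. For a finite measure $\gamma$ with mass $|\gamma|$ and marginals $\gamma_0,\gamma_1$, we have set
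\[
\mathcal I(\gamma)=\int\log\frac{\dd\gamma}{\dd\hat\gamma}\,\dd\gamma,\qquad\hat\gamma=\gamma_0\otimes\gamma_1/|\gamma| .
\]
By \eqref{eq:gap} and \eqref{eq:descent}, the sequence $J_\eps(\pi^n)$ is nonincreasing.

\paragraph{A formula for the decrease.}
Fix $q=q_{\theta,z}$ such that $\gamma=q\pi$ and $\gamma^\star=q\pi^\star$ are finite, which holds for almost every $(\theta,z)$. We have
\[
\varphi_{\sigma^2}(y-x)\,\varphi_{\sigma^2/4}\big(z-\tfrac{x+y}2\big)=\varphi_{\sigma^2/2}(z-x)\,\varphi_{\sigma^2/2}(y-z).
\]
With \eqref{eq:eot} and \eqref{eq:rule}, this shows that $\gamma^\star$ is a product measure. Since $q>0$, the marginals of $\gamma$ and $\gamma^\star$ are equivalent to $\mu$ and $\nu$. Thus $\hat\gamma=e^{A\oplus B}\gamma^\star$, where
\[
e^{A}=\frac{\dd\gamma_0}{\dd\gamma_0^\star},\qquad e^{B}=\frac{|\gamma^\star|}{|\gamma|}\,\frac{\dd\gamma_1}{\dd\gamma_1^\star}.
\]
Let $h=\dd\pi/\dd\pi^\star$ and $\Psi(s,t)=s\log(s/t)-s+t\ge(\sqrt s-\sqrt t)^2$. As $\gamma$ and $\hat\gamma$ have equal mass,
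\begin{equation}\label{eq:I}
\mathcal I(q\pi)=\int q\,\Psi(h,e^{A\oplus B})\,\dd\pi^\star .
\end{equation}

\paragraph{Proof of (a).}
Sum \eqref{eq:descent} over $n$. By Tonelli's theorem, we can fix one $(\theta,z)$ such that $q\pi^\star$ and all $q\pi^n$ are finite and $\sum_n\mathcal I(q\pi^n)<\infty$. Let $h_n,A_n,B_n$ correspond to $\pi^n$. Since $q>0$ and $h_n$ is bounded in $L^1(\pi^\star)$, \eqref{eq:I} gives
\begin{equation}\label{eq:close}
h_n-e^{A_n\oplus B_n}\to0\quad\text{in $\pi^\star$-probability.}
\end{equation}
Move a constant from $A_n$ to $B_n$ so that $0$ is a $\mu$-median of $A_n$.

Let $T_n=\tanh A_n\oplus\tanh B_n$. Since $\tanh$ is odd, increasing and $1$-Lipschitz, $T_n$ has the sign of $A_n\oplus B_n$ and $|T_n|\le\min(2,|A_n\oplus B_n|)$. Hence
\begin{equation}\label{eq:sign}
(e^{A_n\oplus B_n}-1)\,T_n\ge|T_n|\,(1-e^{-|T_n|})\ge0 .
\end{equation}
The measures $\pi^n$ and $\pi^\star$ have the same marginals, so $\int(h_n-1)T_n\,\dd\pi^\star=0$. By \eqref{eq:close} and \eqref{eq:sign}, the negative part of the integrand tends to $0$ in probability. It is bounded by $2(h_n+1)$, which is uniformly integrable because $\KL(\pi^n|\pi^\star)$ is bounded. So the negative part tends to $0$ in $L^1$, and then so does the positive part.

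Using \eqref{eq:close} and \eqref{eq:sign} again, $T_n\to0$ in probability under $\pi^\star$. The same holds under the equivalent measure $\mu\otimes\nu$. By the choice of the median, for $t>0$ and either sign,
\[
(\mu\otimes\nu)(\pm T_n>t)\ge\tfrac12\,\nu(\pm\tanh B_n>t).
\]
Thus $B_n\to0$ in probability, and then $A_n\to0$ in probability. By \eqref{eq:close}, $h_n\to1$ in probability, and uniform integrability gives convergence in $L^1(\pi^\star)$.

\paragraph{Proof of (b).}
Suppose that $q\ge\underline q>0$ on $\mathsf B_R\times\mathsf B_R$. The marginal densities of $\gamma$ and $\gamma^\star$ with respect to $\mu$ and $\nu$ are integrable and at least $\underline q$. Hence $A\in L^1(\mu)$ and $B\in L^1(\nu)$, so $A\oplus B$ has the same integral under $\pi$ and $\pi^\star$. It follows that
\[
\int\Psi(h,e^{A\oplus B})\,\dd\pi^\star=\KL(\pi|\pi^\star)+\int\big(e^{A\oplus B}-1-A\oplus B\big)\dd\pi^\star\ge\KL(\pi|\pi^\star).
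\]
By \eqref{eq:I}, $\mathcal I(q\pi)\ge\underline q\,\KL(\pi|\pi^\star)$, and this is trivial when $\underline q=0$. For $Z\sim\N(0,\Id)$, Jensen's inequality gives
\begin{equation}\label{eq:overlap}
\int\inf_{|v|\le r}\varphi_{\tau^2}(z-v)\,\dd z=\E\,e^{-r|Z|/\tau-r^2/(2\tau^2)}\ge e^{-r\sqrt d/\tau-r^2/(2\tau^2)} .
\end{equation}
Taking $r=R$ and $\tau=\sigma/2$ and inserting the result in \eqref{eq:descent} proves the contraction.

For rule \eqref{eq:crude}, let $c_{\max}$ be the supremum of $c$ on $\mathsf B_R\times\mathsf B_R$. We can take
\begin{equation}\label{eq:crudebound}
\underline r=\exp(-2c_{\max}/\eps-2R^2/\sigma^2).
\end{equation}
For rule \eqref{eq:smooth}, use \eqref{eq:sandwich} and \eqref{eq:overlap} with $r=2R$ and $\tau=\sigma$. This gives
\[
\kappa\ge(1-L\sigma^2/\eps)^{d/2}\exp(-4R\sqrt d/\sigma-4R^2/\sigma^2).
\]
Finally $4R\sqrt d/\sigma\le d+4R^2/\sigma^2$, and $\sigma^2=\eps/(2L)$ yields the stated bound. \qed

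\subsection{Proof of Corollary~\ref{cor:ot}}

Let $j_n=J_{\eps_n}(\pi^n)$, and let $\mathrm{OT}$ be the optimal transport cost. Since $J_\eps$ is nondecreasing in $\eps$, Theorem~\ref{thm:conv}(b) and \eqref{eq:gap} give
\[
j_{n+1}\le J_{\eps_n}(\pi^{n+1})\le(1-\kappa_n)\,j_n+\kappa_n\min J_{\eps_n}.
\]
For a continuous cost and compact supports, $\min J_\eps\to\mathrm{OT}$ as $\eps\to0$ \citep[Section 5]{nutz}. As $\sum_n\kappa_n=\infty$, we get $\limsup_nj_n\le\mathrm{OT}$. The claim follows from $\mathrm{OT}\le\int c\,\dd\pi^n\le j_n$.

For the two explicit rules, \eqref{eq:crudebound} and Theorem~\ref{thm:conv}(b) give $\kappa_n\ge C_1e^{-C_2/\eps_n}$, with $C_1>0$ and $C_2$ independent of $n$. If $C\ge C_2$, then $\kappa_n\ge C_1/(n+2)$. \qed

\subsection{Proof of Theorem~\ref{thm:noise}}

\paragraph{Lower bound.}
With rule \eqref{eq:smooth}, write
\[
k=\int k\,r_\theta\,\dd\theta+k\Big(1-\int r_\theta\,\dd\theta\Big).
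\]
The first term is a mixture of Gaussians of covariance $\sigma^2\Id$. The second is a mixture of point masses. By Theorem~\ref{thm:mixture} and Proposition~\ref{prop:rules}, $p(c,\sigma)\ge(1-L\sigma^2/\eps)^{d/2}$. We conclude with $1-t\ge e^{-2t}$ for $t\in[0,1/2]$.

\paragraph{A lattice.}
For the upper bound we put narrow dips in $k$ at the points of a lattice. The lattice must be sparse enough for the dips to be disjoint, and dense enough that no Gaussian of variance $\sigma^2$ can avoid them.

Let $V=(\pi\sigma^2/10)^{d/2}$ and $R^2=d\sigma^2/900$. Let $\Lambda$ be a Haar-random lattice of covolume $V$. Its dual $\Lambda^*$ is Haar-random of covolume $1/V$. For $d\ge2$ and integrable $F$, the mean value theorem of \citet{siegel} states that $\E\sum_{v\in\Lambda\setminus0}F(v)=V^{-1}\int F$. Using $\mathrm{vol}(\mathsf B_r)\le(2\pi er^2/d)^{d/2}$, we obtain
\[
\E\sum_{w\in\Lambda^*\setminus0}e^{-2\pi^2\sigma^2|w|^2}=20^{-d/2}\le\frac1{20},\qquad
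\E\,\#(\mathsf B_{2R}\cap\Lambda\setminus0)=\frac{\mathrm{vol}(\mathsf B_{2R})}V\le\Big(\frac{80e}{900}\Big)^{d/2}\le\frac14 .
\]
By Markov's inequality, we can fix $\Lambda$ such that the first sum is at most $1/10$ and $\mathsf B_{2R}\cap\Lambda=\{0\}$. Note that $\mathrm{vol}(\mathsf B_R)/V\le1/16$.

By Poisson summation, the image of $\N(m,\sigma^2\Id)$ on $\R^d/\Lambda$ has density in $[0.9,1.1]$ with respect to the uniform probability. By convolution, the same holds for $\N(m,S)$ whenever $S\succeq\sigma^2\Id$.

\paragraph{The cost.}
Set
\[
c(u)=L\big(|u|^2/3+\chi(u)\big),\qquad
\chi(u)=\frac{R^2}{18}\sum_{v\in\Lambda}\big(1-|u-v|^2/R^2\big)_+^3 .
\]
The function $(1-|w|^2)_+^3$ is $C^2$. On the unit ball its Hessian has eigenvalues $-6(1-|w|^2)^2$ and $6(1-|w|^2)(5|w|^2-1)$, which lie in $[-6,6]$. The terms of $\chi$ have disjoint supports, so $\|\nabla^2\chi\|\le1/3$. Hence $\frac L3\Id\preceq\nabla^2c\preceq L\,\Id$.

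The kernel is $k=Z^{-1}\varphi_\tau e^{-L\chi/\eps}$ with $\tau=3\eps/(2L)\ge\sigma^2$. The function $\chi$ is $\Lambda$-periodic and vanishes outside a fraction $1/16$ of the torus, so $Z\ge1-1.1/16>0.9$. The image of $k$ on $\R^d/\Lambda$ therefore has a continuous density whose value at $0$ is at most $(1.1/0.9)\,e^{-LR^2/(18\eps)}$.

For any exact design, Theorem~\ref{thm:mixture} bounds this density below by $0.9\,\Pb_k(S_\theta\succeq\sigma^2\Id)$. The bound holds almost everywhere, and hence at $0$. Therefore
\[
\Pb_k(S_\theta\succeq\sigma^2\Id)\le\frac{1.1}{0.81}\,e^{-LR^2/(18\eps)}\le2\exp\Big(-\frac{dL\sigma^2}{16200\,\eps}\Big).
\]
Taking the supremum over exact designs completes the proof. \qed

\end{document}
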